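# Minimax rates for linear regression on weakly observed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the regression model of Le and Li, the individual effects lie in the span of the $K$ leading eigenvectors of an unobserved edge probability matrix. Their model-free guarantee requires a degree $d$ above $\sqrt n$. We determine the optimal rate of estimation at every degree, and hence the point at which all estimators fail. Let $\nu=\min\{1,d^2/(b+d)\}$, where $b$ is a known background degree due to spurious edges; the original model has $b=0$. We assume fixed dimensions, a known noise variance, and a bounded, well-conditioned design with an intercept. The relative eigenvalue gap and the angle between the covariate space and the eigenspace are bounded below by sufficiently small constants. The minimax error for every regression contrast is then of order
$$\min\{1,\ (n\nu^{2K-1})^{-1/4},\ (n\nu^{2K})^{-1/2}\}.$$
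If the probability matrix is known to have rank $K$, the order is $\min\{1,(n\nu^K)^{-1/2}\}$. In the original model, uniformly consistent estimation is therefore possible exactly when $d\gg n^{-1/(2K-1)}$, or $d\gg n^{-1/K}$ when the rank is known.

**Keywords:** Network-linked data; Linear regression; Minimax lower bound; Spectral moments; Information percolation

## 1. Introduction

Regression data are often collected on units that are joined by a network. The position of a unit in the network may be related to both its covariates and its response, so it acts as a confounder. Adjusting for it is difficult because the recorded edges are only a noisy sample of the underlying relations. This paper asks how much of the network must be observed for the adjustment to be possible.

Building on Li et al. (2019), Le and Li (2022) model the network effect as a vector in the leading $K$-dimensional eigenspace of a relational matrix $P$. The matrix needs an eigenvalue gap but may have full rank. Their estimator substitutes the eigenvectors of the adjacency matrix for those of $P$, and its guarantee asks for a degree $d\gg\sqrt{n\log n}$. For block models with exactly recovered labels, the condition becomes $d\gg\log n$. Their Theorem 5 gives an example in which the first estimator has bias at least of order $1/d$, and they ask whether a bias correction can weaken the requirements. That theorem concerns one estimator, so it does not say how far any improvement can go.

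Later work has also studied particular procedures. Wang et al. (2024) extend the method to generalized linear models under essentially the same perturbation condition. Cai (2022) finds sharp consistency thresholds for least squares on centrality measures, all at diverging degree. Li et al. (2025) use a bias correction to weaken the condition $d\gg\sqrt n$ to $d\to\infty$ when the regressors are local counts of acyclic subgraphs. Hayes and Levin (2024) give minimax bounds for peer effects in the linear-in-means model, where the difficulty comes from collinearity. We know of no published minimax analysis of the model of Le and Li.

In this paper we give lower bounds that hold for all estimators, together with upper bounds that match them up to constants. We also allow a background of spurious edges with known degree $b$. The network then enters the answer only through
$$\nu=\min\Big\{1,\frac{d^2}{b+d}\Big\}.$$
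Before truncation at 1, this is of the order of the Kesten–Stigum signal-to-noise ratio. Our main interest is in $\nu\to0$, far below the level at which communities in a two-block model can be detected (Mossel et al., 2015). Under the assumptions stated in the abstract and in Section 4, there are three findings.

First, covariate effects can be estimated even when $\nu$ is polynomially small, and the critical exponent depends on $K$. Second, without knowledge of the rank, the minimax rate has two phase transitions, at $\nu=n^{-1/(2K-1)}$ and $\nu=n^{-1/(2K+1)}$. Third, knowing that the rank is exactly $K$ improves the rate polynomially when $\nu$ is polynomially small and consistent estimation is possible. Allowing one more non-zero eigenvalue removes the whole improvement.

Table 1 lists the consequences in two settings. In the second, a constant fraction of node pairs is misreported, and the degree $\sqrt n$ is the true boundary for root-$n$ estimation.

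**Table 1.** Necessary and sufficient conditions on $d$, under the assumptions of Theorems 2 and 3.

| Observed network | Consistency, model-free | Consistency, rank $K$ | Rate $n^{-1/2}$, either class |
|---|---|---|---|
| $b=0$ | $d\gg n^{-1/(2K-1)}$ | $d\gg n^{-1/K}$ | $d\gtrsim1$ |
| $b\asymp n$ | $d\gg n^{(K-1)/(2K-1)}$ | $d\gg n^{(K-1)/(2K)}$ | $d\gtrsim\sqrt n$ |

Several of our tools come from earlier work. Sums over self-avoiding paths and related subgraph counts appear in Bickel et al. (2011) and Massoulié (2014). Kong and Valiant (2017, 2018) use similar sums to estimate spectral moments when eigenvectors are out of reach. Comparing atomic measures through polynomials that vanish at their atoms is standard for mixtures (Lindsay, 1989; Wu and Yang, 2020), and the link between moments and tridiagonal matrices is classical (Golub and Welsch, 1969). The lower bounds use the information-percolation method of Polyanskiy and Wu (2020), developed independently by Abbe and Boix-Adserà (2020). Our contributions are the least favourable networks, the stability inequalities of Proposition 2, and the resulting rates.

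Section 2 describes the model and an estimator. Section 3 bounds the risk of the estimator through spectral moments. Section 4 gives the matching lower bounds, and Section 5 discusses what remains open. All proofs are in the appendices.

## 2. Model and estimation method

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $e_i$ for a standard basis vector. The quantities $K,p,\sigma,\gamma,\delta,L$ introduced below are fixed. The constants $c,C,n_0$ depend only on them, as do the constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$. We write $a_n\gg b_n$ when $a_n/b_n\to\infty$.

### 2.1 Regression with eigenspace network effects

Let $P$ be a symmetric $n\times n$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Let $S_K(P)$ be the span of its $K$ leading eigenvectors and $\Pi$ the orthogonal projection onto this space. The design $X\in\mathbb R^{n\times p}$ is fixed and satisfies $X^TX=nI_p$. Any well-conditioned design reduces to this case by a change of basis. We observe
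$$Y=\mu+\epsilon,\quad \epsilon\sim N(0,\sigma^2I_n),\qquad A_{ij}=A_{ji}\sim\mathrm{Bernoulli}(b/n+P_{ij}),\quad i<j,$$
where $\sigma>0$, and $\epsilon$ and the edges are mutually independent. As in Le and Li (2022), we put $\mathcal R=\mathrm{col}(X)\cap S_K(P)$ and define the covariate effect $\beta$ by
$$\mu=X\beta+\xi+\alpha,\qquad \xi\in\mathcal R,\quad X\beta\perp\mathcal R,\quad\alpha\in S_K(P),\quad\alpha\perp\mathcal R.\tag{1}$$

**Assumption 1 (Degree and eigenvalue gap).** We have $0\le P_{ij}\le d/n$ for all $i,j$, and $\lambda_K-\lambda_{K+1}\ge\gamma d$, where $\gamma>0$.

**Assumption 2 (Scale and principal angles).** The mean satisfies (1) and $\|\mu\|\le\sqrt n$. The matrix $\Sigma=X^T(I-\Pi)X/n$ has $r$ zero eigenvalues, and its other eigenvalues are at least $\delta>0$.

Assumption 1 corresponds to Assumption 4 of Le and Li. In Assumption 2, $r=\dim\mathcal R$, and $\delta$ is a lower bound on the squared sines of the non-zero principal angles between the two spaces.

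Let $\mathcal F_r$ be the set of pairs $(P,\mu)$ that satisfy both assumptions. Let $\mathcal F_r^{\rm rank}$ be the subset on which $\lambda_{K+1}=\dots=\lambda_n=0$. The numbers $b$ and $d$ may depend on $n$ in any way, subject to
$$d>0,\qquad0\le b\le n/2,\qquad b+d\le n.$$
The parameters of the class, along with $b$ and $\sigma$, are known.

**Remark 1.** The case $b=0$ is the random network model of Le and Li. Now suppose that a graph with edge probabilities $P^0$ has each pair flipped independently with probability $\pi<1/2$. The result follows our model with $b=n\pi$ and $P=(1-2\pi)P^0$, and the eigenspaces are unchanged. Such flips arise from reporting errors (Chang et al., 2022) and from privacy mechanisms (Vishwanath and Hehir, 2025).

### 2.2 Estimation by path moments

Put $Q=P/d$ and $V=(X,\mu)/\sqrt n$. The *spectral moments* of $(P,\mu)$ are the $(p+1)\times(p+1)$ matrices
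$$M_k=V^TQ^kV,\qquad0\le k\le2K.$$
They will be estimated with errors of order
$$\kappa_k=(n\nu^k)^{-1/2}.$$
We therefore compare two moment sequences by $\|M-M'\|_\kappa=\max_{k\le2K}\|M_k-M_k'\|/\kappa_k$.

**Algorithm 1 (Path moment estimation).** Let $\mathcal F$ be $\mathcal F_r$ or $\mathcal F_r^{\rm rank}$, assumed non-empty.

1. Put $B_{ij}=(A_{ij}-b/n)/d$ for $i\ne j$. For $k\ge1$ and $v,w\in\mathbb R^n$, define
$$W_k(v,w)=\sum_{i_0,\dots,i_k\text{ distinct}}v_{i_0}B_{i_0i_1}\cdots B_{i_{k-1}i_k}w_{i_k}.$$
2. Let $\hat V=(X,Y)/\sqrt n$, with columns $\hat V_i$. Set $\hat M_0=\hat V^T\hat V-\sigma^2e_{p+1}e_{p+1}^T$, and set $(\hat M_k)_{ij}=W_k(\hat V_i,\hat V_j)$ for $1\le k\le2K$.
3. Fix a finite subset of $\mathcal F$ whose moment sequences form a 1-net, in $\|\cdot\|_\kappa$, of all the moment sequences of $\mathcal F$. Choose the member whose moments are closest to $\hat M$, and return its covariate effect $\hat\beta$.

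The net exists because the moment sequences form a bounded subset of a finite-dimensional space. The algorithm serves to show that the lower bounds are attained, and we do not study its computational cost.

## 3. Estimation theory based on spectral moments

The first result shows that each additional power of $Q$ costs at most a factor $\nu^{-1/2}$ in accuracy.

**Proposition 1 (Accuracy of path moments).** *For every $(P,\mu)\in\mathcal F_r$ and $0\le k\le2K$,*
$$\mathbb E\|\hat M_k-M_k\|^2\le C\kappa_k^2.$$

The next result is deterministic and describes how the moments determine $\beta$. The leading eigenvalues may coincide, $\alpha$ may be orthogonal to some of the leading eigenvectors, and the location of the gap is unknown.

**Proposition 2 (Stability of the covariate effect).** *Let $(P,\mu)$ and $(P',\mu')$ belong to $\mathcal F_r$, and put $\eta_k=\|M_k-M_k'\|$. The following bounds hold.*

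*(i) $\|\beta-\beta'\|\le C\max_{k\le2K}\eta_k$. This remains true if $\eta_k$ is computed from the first $p$ rows only.*

*(ii) $\|\beta-\beta'\|^2\le C\max_{k\le2K-1}\eta_k$.*

*(iii) If both pairs belong to $\mathcal F_r^{\rm rank}$, then $\|\beta-\beta'\|^2\le C\max_{k+l\le2K}\eta_k\eta_l$.*

In (iii), each noisy moment of high order is paired with an accurate moment of low order. This is the source of the gain from knowing the rank. Define
$$\rho_{\rm free}=\min\{1,\kappa_{2K-1}^{1/2},\kappa_{2K}\},\qquad\rho_{\rm rank}=\min\{1,\kappa_K\}.$$

**Theorem 1 (Risk of the path moment estimator).** *For any $r$ and any $\gamma,\delta>0$, Algorithm 1, run with the corresponding class, satisfies*
$$\sup_{\mathcal F_r}\mathbb E\|\hat\beta-\beta\|^2\le C\rho_{\rm free}^2,\qquad\sup_{\mathcal F_r^{\rm rank}}\mathbb E\|\hat\beta-\beta\|^2\le C\rho_{\rm rank}^2.$$

**Remark 2.** The noise variance is used only in the last diagonal entry of $\hat M_0$. By Proposition 2(i), matching only the first $p$ rows of the moments gives the rate $\min\{1,\kappa_{2K}\}$ without knowledge of $\sigma$. This equals $\rho_{\rm free}$ whenever $\nu\ge n^{-1/(2K+1)}$.

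## 4. Minimax lower bounds under random network models

We now show that Theorem 1 cannot be improved when $r=0$, that is, when the covariate space and the eigenspace intersect trivially. The lower bounds hold separately for every contrast and for every design of the following kind.

**Assumption 3 (Bounded design with an intercept).** The all-one vector belongs to $\mathrm{col}(X)$, and every row of $X$ has norm at most $L$.

For a unit vector $\omega\in\mathbb R^p$, define the minimax error
$$\mathfrak R_\omega(\mathcal F)=\inf_{\hat\psi}\sup_{(P,\mu)\in\mathcal F}\{\mathbb E(\hat\psi-\omega^T\beta)^2\}^{1/2},$$
where the infimum is over all estimators based on $(X,Y,A)$.

### 4.1 Without knowledge of the rank: two phase transitions

**Theorem 2 (Model-free minimax rate).** *There is $\gamma_0>0$, depending only on $K$, with the following property. Suppose that $\gamma,\delta\le\gamma_0$, that Assumption 3 holds, and that $n\ge n_0$. Then, for every unit vector $\omega$,*
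$$\mathfrak R_\omega(\mathcal F_0)\asymp\rho_{\rm free}=\begin{cases}1,&\nu\le n^{-1/(2K-1)},\\(n\nu^{2K-1})^{-1/4},&n^{-1/(2K-1)}\le\nu\le n^{-1/(2K+1)},\\(n\nu^{2K})^{-1/2},&n^{-1/(2K+1)}\le\nu\le1.\end{cases}$$
*Moreover, for every estimator $\hat\psi$ there is $(P,\mu)\in\mathcal F_0$ with $\mathrm{rank}(P)\le K+1$ such that $\mathbb P(|\hat\psi-\omega^T\beta|\ge c\rho_{\rm free})\ge1/8$.*

The construction explains the exponents. The matrix $Q$ acts as a tridiagonal matrix on nearly orthogonal vectors $\phi_0,\dots,\phi_K$. The first lies in $\mathrm{col}(X)$, the others consist of hidden signs, and $\mu=s\phi_1$. The covariate effect is then essentially an affine function of the smallest eigenvalue of the tridiagonal matrix. Changing the last diagonal entry by an amount of order $u$ moves $\beta$ by an amount of order $su$.

Information about this change must travel from an observed quantity to $\phi_K$ and back. This takes $2K+1$ edges when both ends are covariates, $2K$ edges when one end is a response, and $2K-1$ edges when both are responses. Each response costs a factor $s^2$. Apart from a term of order $u^2$, the information is therefore at most of order
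$$nu^2\big(\nu^{2K+1}+s^2\nu^{2K}+s^4\nu^{2K-1}\big).$$
Maximizing $su$ over $s,u\le1$, while keeping this quantity bounded, gives the three regimes.

### 4.2 With knowledge of the rank: a smaller exponent

**Theorem 3 (Minimax rate for known rank).** *Under the conditions of Theorem 2, for every unit vector $\omega$,*
$$\mathfrak R_\omega(\mathcal F_0^{\rm rank})\asymp\rho_{\rm rank}=\min\{1,(n\nu^K)^{-1/2}\}.$$
*Moreover, for every estimator $\hat\psi$ there is $(P,\mu)\in\mathcal F_0^{\rm rank}$ such that $\mathbb P(|\hat\psi-\omega^T\beta|\ge c\rho_{\rm rank})\ge1/8$.*

As an illustration, take $K=2$ and $\nu=n^{-1/3}$. With known rank the error is of order $n^{-1/6}$. If a third non-zero eigenvalue is allowed, no estimator is uniformly consistent.

**Corollary 1 (Exact degree requirements).** *Under the conditions of Theorem 2, a uniformly consistent estimator of $\omega^T\beta$ exists over $\mathcal F_0$ if and only if $n\nu^{2K-1}\to\infty$. It exists over $\mathcal F_0^{\rm rank}$ if and only if $n\nu^K\to\infty$. For either class, the minimax error is of order $n^{-1/2}$ if and only if $\nu$ is bounded away from zero.*

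The corollary follows directly from the two theorems. Table 1 follows from it, because $\nu=\min\{1,d\}$ when $b=0$ and $\nu\asymp\min\{1,d^2/n\}$ when $b\asymp n$.

## 5. Conclusion

We have determined how far the degree requirement for estimation in the model of Le and Li can be lowered, for fixed dimensions, known noise variance and separated subspaces. Their results suggest a tradeoff between knowledge of the network model and the density that is needed. Theorems 2 and 3 show that such a tradeoff holds for all estimators, and that knowledge of the rank affects the rate only when $\nu\to0$.

Three questions remain. The lower bounds also apply when $\sigma$ is unknown, but Remark 2 matches them only in the model-free class with $\nu\ge n^{-1/(2K+1)}$. For $r\ge1$, Theorem 1 applies but may not be sharp. Finally, Theorem 1 yields conservative confidence intervals through Chebyshev's inequality, and we have not derived a limiting distribution.

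## Appendix A. Accuracy of the path moments

**Proof of Proposition 1.** Fix $k\ge1$ and deterministic unit vectors $v,w$. For $i\ne j$ write $B_{ij}=Q_{ij}+E_{ij}$. The $E_{ij}$, $i<j$, are independent and centred, and
$$|Q_{ij}|\le\frac1n,\qquad\mathbb EE_{ij}^2\le\frac{b+d}{nd^2}\le\frac1{n\nu}.$$

*Bounding the bias.* The difference $v^TQ^kw-\mathbb EW_k(v,w)$ is a sum over tuples with a repeated index. The sum of $|v_{i_0}w_{i_k}|$ over tuples with $i_0=i_k$ is at most $n^{k-1}$. For any other prescribed coincidence it is at most $\|v\|_1\|w\|_1n^{k-2}\le n^{k-1}$. Each product of $k$ entries of $Q$ is at most $n^{-k}$. The bias is therefore at most $C/n$.

*Bounding the variance.* Expanding the product gives $W_k-\mathbb EW_k=\sum_SU_S$. Here $S$ runs over the non-empty subsets of $\{1,\dots,k\}$, and $U_S$ uses $E$ at the steps in $S$ and $Q$ at the other steps.

Let $I=\bigcup_{l\in S}\{l-1,l\}$, so that $|I|\ge|S|+1$. Summing first over the indices outside $I$, we can write
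$$U_S=\sum_{i_I}c(i_I)\prod_{l\in S}E_{i_{l-1}i_l},$$
where $i_I=(i_l)_{l\in I}$ has distinct entries and $c(i_I)$ is deterministic. By the Cauchy–Schwarz inequality,
$$\sum_{i_I}c(i_I)^2\le n^{-2(k-|S|)}\,n^{k+1-|I|}\sum_{i_0,\dots,i_k}v_{i_0}^2w_{i_k}^2=n^{2|S|-|I|}\le n^{|S|-1}.$$
Two of the products are uncorrelated unless they involve the same set of node pairs. Each such set arises from at most $(k+1)!$ tuples $i_I$. Hence
$$\mathbb EU_S^2\le(k+1)!\,(n\nu)^{-|S|}n^{|S|-1}\le C\kappa_k^2.$$
By homogeneity, for all deterministic $v,w$,
$$\mathbb E\{W_k(v,w)-v^TQ^kw\}^2\le C\kappa_k^2\|v\|^2\|w\|^2.\tag{2}$$

*Including the response noise.* Apply (2) conditionally on $Y$. Since $\mathbb E\|Y\|^4\le Cn^2$, this gives $\mathbb E\|\hat M_k-\hat V^TQ^k\hat V\|^2\le C\kappa_k^2$ for $k\ge1$.

For every $k\ge0$, the entries of $\hat V^TQ^k\hat V-M_k$ consist of linear terms $v^TQ^k\epsilon/\sqrt n$ with $\|v\|\le1$, and of the term $\epsilon^TQ^k\epsilon/n$ in the last diagonal entry. We have $\|Q\|\le\|Q\|_F\le1$, so the linear terms have second moment at most $\sigma^2/n$. For $k\ge1$ we also have $|\mathrm{tr}\,Q^k|\le1$, so the quadratic term has second moment at most $3\sigma^4/n^2$. For $k=0$ it has variance $2\sigma^4/n$, and its mean $\sigma^2$ is subtracted in $\hat M_0$. Since $\kappa_k^2\ge1/n$, the proposition follows. ∎

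## Appendix B. Stability of the covariate effect and the upper bounds

For $(P,\mu)\in\mathcal F_r$, define
$$D=V^T(I-\Pi)V,\qquad\mathcal N=\ker D=\{y\in\mathbb R^{p+1}:Vy\in S_K(P)\}.$$
Primes denote the same objects for a second member of $\mathcal F_r$.

**Lemma 1 (Reduction to an angle).** *The space $\mathcal N$ has dimension $r+1$, the non-zero eigenvalues of $D$ are at least $\delta$, and $\|\beta\|^2\le1/\delta$. If $\vartheta$ is the largest principal angle between $\mathcal N$ and $\mathcal N'$, then $\|\beta-\beta'\|\le C\sin\vartheta$.*

**Proof.** We have $\mathcal R=X\ker\Sigma$, so (1) gives $\beta\perp\ker\Sigma$. It also gives $(I-\Pi)\mu=(I-\Pi)X\beta$. Therefore $\delta\|\beta\|^2\le\beta^T\Sigma\beta\le\|\mu\|^2/n\le1$, and
$$D=(I_p,\beta)^T\,\Sigma\,(I_p,\beta).$$
The non-zero eigenvalues of $D$ are those of $\Sigma^{1/2}(I_p+\beta\beta^T)\Sigma^{1/2}$. This matrix dominates $\Sigma$ and has the same rank, so these eigenvalues are at least $\delta$.

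The space $\mathcal N$ is the orthogonal sum of $\ker\Sigma\times\{0\}$ and the line through $(-\beta^T,1)^T$. The projection of $e_{p+1}$ onto $\mathcal N$ is thus $(-\beta^T,1)^T/(1+\|\beta\|^2)$. Its last coordinate is bounded below, so $\beta$ is a Lipschitz function of this vector. Finally, the orthogonal projections onto $\mathcal N$ and $\mathcal N'$ differ by $\sin\vartheta$ in norm. ∎

**Proof of Proposition 2.** By Lemma 1 it suffices to bound $\sin\vartheta$, which we may assume is positive. Let $y\in\mathcal N$ and $y'\in\mathcal N'$ be unit principal vectors for $\vartheta$. The angle between them is $\vartheta$, and each lies at distance $\sin\vartheta$ from the other subspace. Hence
$$y'^TDy'\ge\delta\sin^2\vartheta,\qquad y^TD'y\ge\delta\sin^2\vartheta.\tag{3}$$
Let $t_j$ and $t_j'$ be the ordered eigenvalues of $Q$ and $Q'$. They lie in $[-1,1]$. By symmetry we may assume that $t_K\le t_K'$. Define the polynomials
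$$g(z)=\prod_{j=1}^K(t_j-z)(t_j'-z)=\sum_{m=0}^{2K}g_mz^m,\qquad h(z)=\frac{g(z)}{t_K-z}.$$
Their coefficients are bounded by $4^K$. At each eigenvalue $z=t_j$ with $j>K$, every linear factor is at least $\gamma$.

*Part (i).* Let $G=V^Tg(Q)V=\sum_mg_mM_m$, and define $G'=\sum_mg_mM_m'$. The matrix $g(Q)$ vanishes on $S_K(P)$ and dominates $\gamma^{2K}(I-\Pi)$. Thus $G$ vanishes on $\mathcal N$ and dominates $\gamma^{2K}D$. Also $g(Q')$ vanishes on $S_K(P')$, so $G'y'=0$. It follows that
$$\gamma^{2K}\delta\sin\vartheta\le\|Gy'\|=\|(G-G')y'\|\le C\max_{k\le2K}\eta_k.$$
Since $(-\beta^T,1)G=0$, the last coordinate of $Gy'$ is $\beta^T$ times the vector of its first $p$ coordinates. So only the first $p$ rows of the moments are needed.

*Part (ii).* The polynomial $h$ has degree $2K-1$. It vanishes at $t_1,\dots,t_{K-1}$ and is non-negative at $t_K$. Therefore $h(Q)$ dominates $\gamma^{2K-1}(I-\Pi)$. It also vanishes at $t_1',\dots,t_K'$, so $h(Q')V'y'=0$. By (3),
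$$\gamma^{2K-1}\delta\sin^2\vartheta\le y'^T\{V^Th(Q)V-V'^Th(Q')V'\}y'\le C\max_{k\le2K-1}\eta_k.$$

*Part (iii).* Now $t_j,t_j'\ge\gamma$ for $j\le K$, and all other eigenvalues vanish. If $w_1,\dots,w_K$ are orthonormal leading eigenvectors of $Q$, then
$$M_k=0^kD+\sum_{j\le K}t_j^k\,(V^Tw_j)(V^Tw_j)^T,$$
with $0^0=1$. The same formula holds for $M_k'$. Let the two columns of $U$ be an orthonormal basis of $\mathrm{span}(y,y')$. Collecting equal eigenvalues gives
$$\Delta_k:=U^T(M_k-M_k')U=\sum_zz^kR_z,\qquad R_0=U^T(D-D')U.$$
Here $z$ runs over the distinct roots of $f(z)=zg(z)$. If $z\ne0$ is a simple root, then the $2\times2$ matrix $R_z$ has rank at most one.

Consider the bilinear form $[R,S]=R_{11}S_{22}-R_{12}S_{21}$, for which $[R,R]=\det R$. The sum $\sum_mg_m\sum_{k+l=m}z^k\tilde z^l$ equals $\{f(z)-f(\tilde z)\}/(z-\tilde z)$ when $z\ne\tilde z$, so it vanishes at distinct roots of $f$. When $z=\tilde z$ it equals the derivative $\dot f(z)$. Consequently
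$$\sum_{m=0}^{2K}g_m\sum_{k+l=m}[\Delta_k,\Delta_l]=\sum_z\dot f(z)\det R_z=g(0)\det R_0.$$
The last equality holds because $\dot f(z)=0$ at multiple roots and $\det R_z=0$ at non-zero simple roots. Since $g(0)\ge\gamma^{2K}$, we obtain $|\det R_0|\le C\max_{k+l\le2K}\eta_k\eta_l$.

In the basis $(y,y')$, the form $D-D'$ has the matrix $\mathrm{diag}(-y^TD'y,\ y'^TDy')$. The Gram determinant of this basis is $\sin^2\vartheta$. By (3), $|\det R_0|\ge\delta^2\sin^2\vartheta$, which completes the proof. ∎

**Proof of Theorem 1.** Put $\Lambda=\|\hat M-M\|_\kappa$. Proposition 1 gives $\mathbb E\Lambda^2\le C$. Some point of the net lies within $\Lambda+1$ of $\hat M$. The selected moments $M'$ therefore satisfy $\eta_k\le(2\Lambda+1)\kappa_k$ for all $k\le2K$.

The sequence $\kappa_k$ is non-decreasing, and $\kappa_k\kappa_l\le\kappa_K^2$ when $k+l\le2K$. Also $\|\hat\beta-\beta\|\le2\delta^{-1/2}$ by Lemma 1. Proposition 2 now bounds $\|\hat\beta-\beta\|$ by $C(2\Lambda+1)\rho_{\rm free}$ for the first class and by $C(2\Lambda+1)\rho_{\rm rank}$ for the second. Taking second moments proves the theorem. ∎

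## Appendix C. Tools for the lower bounds

### C.1 A family of priors

Fix the unit vector $\omega$. Assumption 3 provides a unit vector $\zeta_0$ such that $X\zeta_0$ is the all-one vector. Also $L\ge1$, because $X^TX=nI_p$. Let $\zeta$ be the unit vector in the direction of $\zeta_0\pm\omega/(3L)$, where the sign is that of $\omega^T\zeta_0$ and is positive if this number is zero. Put $\phi_0=X\zeta$. Then
$$\|\phi_0\|^2=n,\qquad\tfrac12\le\phi_{0i}\le2\ \text{ for all }i,\qquad|\omega^T\zeta|\ge\frac1{4L}.\tag{4}$$

Let $\theta$ and the coordinates of $\phi_1,\dots,\phi_K\in\{-1,1\}^n$ be independent uniform signs. Write $\Phi=(\phi_0,\dots,\phi_K)$, and index the coordinates of $\mathbb R^{K+1}$ by $0,\dots,K$. Set
$$N_0=2(3K+1),\qquad a=\frac1{128N_0}.$$
Both lower bounds use priors of the form
$$P=\frac dn\,\Phi T_\theta\Phi^T,\qquad T_\theta=\tfrac18e_0e_0^T+J+\theta uH,\qquad\mu=s\phi_m.\tag{5}$$
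Here $s,u\in(0,1]$ and $1\le m\le K$. The matrices $J$ and $H$ are deterministic, symmetric and tridiagonal, with entries of absolute value at most $a$.

A tridiagonal matrix of this size has $3K+1$ positions. Thus $nP_{ij}/d$ is the sum of $\phi_{0i}\phi_{0j}/8\in[1/32,1/2]$ and the $N_0$ terms
$$J_{kl}\phi_{ki}\phi_{lj},\qquad\theta uH_{kl}\phi_{ki}\phi_{lj},\qquad|k-l|\le1.\tag{6}$$
Each term has absolute value at most $4a=1/(32N_0)$. Hence $0\le P_{ij}\le d/n$ always holds.

### C.2 Bounding the information

The following lemma is a binary-input case of the comparison in Polyanskiy and Wu (2020, Theorem 3 and Remark 3). We include a proof for the channels that we need. We write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 2 (Comparison with erasures).** *Let $\theta$ and finitely many signs $\chi_e$ have any joint law. Given these variables, let the outputs $Z_e$ be independent, with Bernoulli or Gaussian density $f_{e,\chi_e}$. Suppose that*
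$$\min\Big\{1,\int\big(\sqrt{f_{e,+}}-\sqrt{f_{e,-}}\big)^2\Big\}\le q_e\le1.$$
*Let $\tilde Z_e$ reveal $\chi_e$ with probability $q_e$ and be blank otherwise, where these choices are independent of each other and of all other variables. Then $I(\theta;Z)\le I(\theta;\tilde Z)$.*

**Proof.** Consider one channel with $q<1$, and let $t=\mathbb P(\chi=1)$. The Cauchy–Schwarz inequality gives
$$tf_++(1-t)f_-\ge t(1-t)\big(\sqrt{f_+}+\sqrt{f_-}\big)^2.$$
Write $\mathrm{Ent}$ for Shannon or differential entropy. The second derivative of $q\,\mathrm{Ent}(\chi)-\mathrm{Ent}(Z)$ with respect to $t$ is
$$-\frac q{t(1-t)}+\int\frac{(f_+-f_-)^2}{tf_++(1-t)f_-}\le0.$$
By Jensen's inequality, $I(\theta;Z)\le qI(\theta;\chi)$ for every joint law of $(\theta,\chi)$. For $q=1$ this is the data processing inequality.

Now let $O$ be the collection of all the other outputs, and apply the inequality conditionally on $O$. This gives
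$$I(\theta;O,Z_e)\le I(\theta;O)+q_eI(\theta;\chi_e\mid O)=I(\theta;O,\tilde Z_e).$$
Replacing the outputs one at a time proves the lemma. ∎

**Lemma 3 (Information about the perturbation).** *Suppose that $\nu\le1/12$, and put $\tau_k=\nu^k+s^2\nu^{|k-m|}$. Under the prior (5),*
$$I(\theta;A,Y)\le Cu^2\Big(1+n\nu\max_{(k,l):H_{kl}\ne0}\tau_k\tau_l\Big).$$

**Proof.** *Splitting the observations.* We define an auxiliary multigraph. Its vertices are the pairs $(i,k)$ with $1\le i\le n$ and $1\le k\le K$, together with a root. All pairs $(i,0)$ are identified with the root. The root has level 0 and spin 1. For $k\ge1$, the vertex $(i,k)$ has level $k$ and spin $\phi_{ki}$.

For $i<j$, each term in (6) defines a *network edge* between $(i,k)$ and $(j,l)$. This edge is *marked* if its term contains $\theta$. Each vertex $(i,m)$ is also joined to the root by an unmarked *response edge*. For every edge $e$, let $\chi_e$ be the product of the spins at its ends, multiplied by $\theta$ if $e$ is marked. The term of a network edge then equals $c_e\chi_e$ for a deterministic number $c_e$.

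Put $\pi_{ij}=b/n+d\phi_{0i}\phi_{0j}/(8n)$. The restrictions on $b$ and $d$ give $(b+d)/(32n)\le\pi_{ij}\le3/4$. For each network edge $e$ of the pair $i<j$, draw, independently given $(\theta,\Phi)$,
$$Z_e\sim\mathrm{Bernoulli}(\pi_{ij}+x_e\chi_e),\qquad x_e=N_0dc_e/n.$$
We have $|x_e|\le d/(32n)$, with an additional factor $u$ if $e$ is marked. Choosing one of these $N_0$ variables uniformly at random produces a variable with the conditional law of $A_{ij}$. For the response edge at $(i,m)$, take $Z_e=Y_i$. By data processing, $I(\theta;A,Y)\le I(\theta;Z)$.

For a network edge, the Hellinger integral in Lemma 2 is at most $2x_e^2/\{\pi_{ij}(1-\pi_{ij})\}$. This is at most $d^2/\{4n(b+d)\}\le\nu/n$, with an additional factor $u^2$ if the edge is marked. For a response edge, the integral is $2\{1-e^{-s^2/(2\sigma^2)}\}\le s^2/\sigma^2$.

Delete the network edges with $c_e=0$, which carry no information. Apply Lemma 2 with $q_e=\nu/n$ for unmarked network edges, $q_e=u^2\nu/n$ for marked edges, and $q_e=\min\{1,s^2/\sigma^2\}$ for response edges. Call an edge *open* if its sign is revealed.

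*Reduction to cycles.* Condition on the set of open edges, which is independent of $(\theta,\Phi)$. Suppose that no open cycle contains a marked edge, where loops and pairs of parallel edges count as cycles. Contract each connected component formed by the open unmarked edges. The open marked edges then form a forest.

Colour this forest with $\pm1$ so that adjacent components have opposite colours and the component of the root has colour $+1$. Multiply each spin by the colour of its component, and replace $\theta$ by $-\theta$. This map preserves the prior and every revealed sign. The revealed signs are therefore independent of $\theta$. It follows that
$$I(\theta;A,Y)\le(\log2)\,\mathbb P(\text{some open cycle contains a marked edge}).\tag{7}$$

*Counting cycles.* The *weight* of a path is the product of the $q_e$ along it. At a non-root vertex, the values $q_e$ of the incident network edges sum to at most $6\nu\le1/2$. Each network edge changes the level by at most one.

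A simple path from a vertex of level $k\ge1$ to the root either consists of at least $k$ network edges, or consists of at least $|k-m|$ network edges followed by a response edge. The total weight of these paths is at most
$$2(6\nu)^k+2(s^2/\sigma^2)(6\nu)^{|k-m|}\le C\tau_k.$$
For $k=0$ we use the empty path, whose weight is $1\le\tau_0$.

Fix a marked edge $e$ whose ends have levels $k$ and $l$. A cycle through $e$ and the root consists of $e$ and two edge-disjoint paths from its ends to the root. The probability that some such cycle is open is at most $C(u^2\nu/n)\tau_k\tau_l$.

A cycle through $e$ that avoids the root consists of $e$ and a path of network edges between its ends. Two given non-root vertices are joined by at most two edges. These paths therefore have total weight at most $\sum_{j\ge1}(6\nu)^{j-1}(2\nu/n)\le4\nu/n$. The probability that some such cycle is open is at most $4u^2\nu^2/n^2$.

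There are at most $Cn^2$ marked edges. A union bound in (7) completes the proof. ∎

### C.3 Membership in the parameter space

Define vectors in $\mathbb R^{K+1}$ by $f_0=e_0+ae_1$ and $f_l=a(e_l+e_{l+1})$ for $1\le l\le K-1$. Set
$$T^*=\frac18\sum_{l=0}^{K-1}f_lf_l^T,\qquad v^*=\big(a,-1,1,\dots,(-1)^K\big)^T.$$
The matrix $T^*$ has the form (5) with $H=0$. It is positive semidefinite of rank $K$, and $v^*$ spans its null space. Let $\gamma^*$ be its smallest positive eigenvalue, and put
$$\delta^*=\frac{a^2}{a^2+K},\qquad\gamma_0=\tfrac12\min\{\gamma^*,\delta^*\}.$$
From now on we assume that $\gamma,\delta\le\gamma_0$.

Let $\mathcal G$ be the event that the Gram matrix of $(X,\phi_1,\dots,\phi_K)/\sqrt n$ is within $3(p+K)/\sqrt n$ of the identity in Frobenius norm. The expected squared distance is at most $(p+K)^2/n$, so $\mathbb P(\mathcal G)\ge7/8$. On $\mathcal G$, the matrix $\Gamma=\Phi^T\Phi/n$ equals $I+O(n^{-1/2})$.

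Zero is a simple eigenvalue of $T^*$. For $(T,\Gamma)$ near $(T^*,I)$, the matrix $T\Gamma$ therefore has a single eigenvalue $t_*$ near zero. Let $v=v(T,\Gamma)$ be the corresponding left eigenvector, normalized by $v_0=a$. Both $t_*$ and $v$ are smooth functions of $(T,\Gamma)$.

**Lemma 4 (The prior satisfies the assumptions).** *There is a constant $u_0>0$ with the following property. If $\|T_\theta-T^*\|\le u_0$ and $n\ge n_0$, then on $\mathcal G$ the pair $(P,\mu)$ in (5) belongs to $\mathcal F_0$, and*
$$\beta=\frac{s\,v_m(T_\theta,\Gamma)}a\,\zeta.\tag{8}$$
*If $T_\theta$ is also positive semidefinite of rank $K$, then the pair belongs to $\mathcal F_0^{\rm rank}$.*

**Proof.** We have $Q\Phi=\Phi T_\theta\Gamma$, and $Q$ vanishes on $\mathrm{col}(\Phi)^\perp$. The spectrum of $Q$ thus consists of zeros and the eigenvalues of $\Gamma^{1/2}T_\theta\Gamma^{1/2}$. For small $u_0$ and large $n$, Weyl's inequality gives $\lambda_K-\lambda_{K+1}\ge\gamma^*d/2$. So Assumption 1 holds.

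The left eigenvector $v$ is orthogonal to the right eigenvectors of $T_\theta\Gamma$ that belong to its other $K$ eigenvalues. Therefore
$$S_K(P)=\{\Phi y:v^Ty=0\}.$$
It follows that $\Sigma$ is a continuous function of $v$, of the unit vector $\zeta$, and of the Gram matrix that defines $\mathcal G$. When $v=v^*$ and this Gram matrix is the identity, $\Sigma=I_p-(1-\delta^*)\zeta\zeta^T$. By uniform continuity, all eigenvalues of $\Sigma$ are at least $\delta^*/2$ when $u_0$ is small and $n$ is large. In particular $r=0$.

Finally, $\|\mu\|=s\sqrt n\le\sqrt n$ and $\phi_m-(v_m/a)\phi_0\in S_K(P)$. Since $\phi_0=X\zeta$, this proves Assumption 2 and (8). The last assertion follows from the description of the spectrum. ∎

**Lemma 5 (From information to error).** *Suppose that $I(\theta;A,Y)\le1/8$. Suppose also that there are a fixed number $\psi_0$, a fixed sign $\iota$ and $\Delta>0$ such that, on $\mathcal G$,*
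$$(P,\mu)\in\mathcal F,\qquad\iota\theta(\omega^T\beta-\psi_0)\ge\Delta.$$
*Then every estimator satisfies $\mathbb P(|\hat\psi-\omega^T\beta|\ge\Delta)\ge1/8$ at some point of $\mathcal F$ in the support of the prior.*

**Proof.** Let $\mathrm{TV}$ be the total variation distance between the laws of $(A,Y)$ given $\theta=1$ and given $\theta=-1$. Pinsker's inequality gives $I(\theta;A,Y)\ge\mathrm{TV}^2/2$, so $\mathrm{TV}\le1/2$. The guess $\iota\,\mathrm{sign}(\hat\psi-\psi_0)$ for $\theta$, with ties broken arbitrarily, is therefore wrong with probability at least $1/4$.

With probability at least $1/8$, the guess is wrong and $\mathcal G$ occurs. On this event $|\hat\psi-\omega^T\beta|\ge\Delta$. Some value of $(\theta,\Phi)$ in $\mathcal G$ must then give conditional probability at least $1/8$. ∎

## Appendix D. Proofs of the minimax rates

The upper bounds follow from Theorem 1. It remains to prove the two statements in probability, which imply the lower bounds on $\mathfrak R_\omega$.

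We first dispose of the case $\nu>\nu_0$, where $\nu_0\le1/12$ is a constant chosen below. In this case both rates are at most $\nu_0^{-K}n^{-1/2}$. Fix a matrix $P$ given by Lemma 4 with $T_\theta=T^*$, and let $\mu_\pm=\pm\sigma X\omega/(2\sqrt n)$. For large $n$ both pairs belong to $\mathcal F_0^{\rm rank}$, and they have $\omega^T\beta=\pm\sigma/(2\sqrt n)$. Their Kullback–Leibler divergence is $1/2$, so their total variation distance is at most $1/2$. Under one of the two, any given estimator has error at least $\sigma/(2\sqrt n)$ with probability at least $1/4$.

From now on, $\nu\le\nu_0$.

**Proof of Theorem 2.** In (5), take $m=1$ and
$$T_\theta=T^*+\theta ua\,e_Ke_K^T.$$
Then $P$ has rank at most $K+1$, and $\|T_\theta-T^*\|\le u$.

*Separation.* First let $\Gamma=I$. Coordinate 0 of the equation $T_\theta v=t_*v$ reads $(a+av_1)/8=t_*a$, so $v_1=8t_*-1$. First-order perturbation of a simple eigenvalue gives
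$$t_*=\theta ua\,\frac{(v_K^*)^2}{\|v^*\|^2}+O(u^2)=\frac{\theta ua}{a^2+K}+O(u^2).$$
Since $v$ is smooth in $\Gamma$, formula (8) shows that, on $\mathcal G$,
$$\omega^T\beta=s\,\omega^T\zeta\Big\{-\frac1a+\frac{8\theta u}{a^2+K}+O(u^2+n^{-1/2})\Big\}.$$
By (4), there are constants $c_1,C_1>0$ such that, whenever
$$C_1n^{-1/2}\le u\le c_1,\tag{9}$$
the separation condition of Lemma 5 holds with $\psi_0=-s\,\omega^T\zeta/a$ and $\Delta=csu$.

*Information.* The only non-zero entry of $H$ is at $(K,K)$. If $s^2\ge\nu$, then $\tau_K\le2s^2\nu^{K-1}$, and Lemma 3 gives
$$I(\theta;A,Y)\le Cu^2\big(1+s^4/\kappa_{2K-1}^2\big).\tag{10}$$

*Choice of parameters.* Note that $\kappa_{2K-1}=\nu\kappa_{2K+1}$ and $\kappa_{2K}=\nu^{1/2}\kappa_{2K+1}$. For a small constant $u_1$, choose
$$(s^2,u)=\begin{cases}\big(\min\{1,\kappa_{2K-1}\},\ u_1\big),&\kappa_{2K+1}\ge1,\\\big(\nu,\ u_1\kappa_{2K+1}\big),&\kappa_{2K+1}<1.\end{cases}$$
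In both cases $s^2\ge\nu$ and $u\le u_1$, and the right side of (10) is at most $2Cu_1^2$. Fix $u_1\le\min\{c_1,u_0,1\}$ so that this bound is at most $1/8$.

It remains to check the left inequality in (9). In the first case it holds for large $n$. In the second case $u\sqrt n=u_1\nu^{-(2K+1)/2}\ge u_1/\nu_0$, so it holds with $\nu_0=\min\{1/12,u_1/C_1\}$.

The product $su$ equals $u_1\min\{1,\kappa_{2K-1}^{1/2}\}$ in the first case and $u_1\kappa_{2K}$ in the second. In either case $su\ge u_1\rho_{\rm free}$. Lemmas 4 and 5 complete the proof. ∎

**Proof of Theorem 3.** In (5), take $m=K$ and $s=1$, and put $k=\lfloor K/2\rfloor\le K-1$. Define $T_\theta$ in the same way as $T^*$, except that coordinate $k$ of the vector $f_k$ is multiplied by $1+\theta ua$.

This matrix is positive semidefinite of rank $K$, and $\|T_\theta-T^*\|\le u$. It has the form (5), with the term in $u^2$ included in $J$. The matrix $H$ is supported on the positions $(k,k)$, $(k,k+1)$ and $(k+1,k)$.

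*Separation.* The null vector of $T_\theta$ is obtained from $v^*$ by multiplying coordinates $k+1,\dots,K$ by $1+\theta ua$. It is a left null vector of $T_\theta\Gamma$ for every $\Gamma$. By (8), on $\mathcal G$,
$$\beta=(-1)^K(1/a+\theta u)\,\zeta.$$
By (4), the separation condition of Lemma 5 holds with $\psi_0=(-1)^K\omega^T\zeta/a$ and $\Delta=u/(4L)$.

*Information.* Since $k\le K-k\le k+1$, we have $\tau_k\le2\nu^k$ and $\tau_{k+1}\le2\nu^{K-k-1}$. Hence
$$\nu\tau_k^2\le4\nu^{2k+1}\le4\nu^K,\qquad\nu\tau_k\tau_{k+1}\le4\nu^K.$$
Lemma 3 gives $I(\theta;A,Y)\le Cu^2(1+n\nu^K)$. Take $u=u_2\min\{1,\kappa_K\}$, where the constant $u_2\le\min\{u_0,1\}$ is small enough for this bound to be at most $1/8$. Then $\Delta=u_2\rho_{\rm rank}/(4L)$, and Lemmas 4 and 5 complete the proof. ∎
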